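\documentclass[12pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\ANY}{\mathsf{ANY}}
\newcommand{\PIG}{\mathsf{PIG}}
\newcommand{\CMO}{\mathsf{CMO}}
\newcommand{\SWEEP}{\mathsf{SWEEP}}
\newcommand{\JURY}{\mathsf{JURY}}
\newcommand{\prot}{\mathsf{P}}
\newcommand{\Exp}{\mathit{Exp}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{Secrets are enough: known gossip protocols reach any depth of knowledge in a linear expected number of calls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the gossip problem $n$ agents share their secrets by pairwise calls. Suppose that there is no clock and that calls carry nothing but secrets. If any call may be made, it takes quadratically many calls before everyone knows that everyone has all secrets, and the next level of knowledge is never reached. We show that both limits disappear when the agents commonly know a suitable protocol. For all $n$ and $k$ we give a symmetric protocol for the complete network in which every execution ends with mutual knowledge of depth $k$ that everyone has all secrets. If an adaptive adversary decides who calls next, and the caller chooses uniformly among her permitted callees, the expected number of calls is at most $kn+O(n)$. No asynchronous protocol can manage with fewer than $(k+2)(n-2)$ calls. Our protocol only uses the secrets that an agent has after a call, and not the set that the other agent brought to it. For symmetric asynchronous protocols of this kind, and $n$ a power of two, we prove that a linear bound cannot hold in the worst case: every successful one permits $\Omega(n\log\log n)$ calls after which nobody has all secrets.
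\end{abstract}

\section{Introduction}

Each of $n$ agents has a secret. Two agents in a call tell each other all the secrets they have, and an agent who has them all is an \emph{expert}. Agents do not notice the calls of others, so all of them may be experts without knowing it. Van Ditmarsch, Gattinger and Ramezanian~\cite{DGR} call an agent who knows that everyone is an expert a \emph{super expert}. They ask how such higher-order goals can be reached without putting anything but secrets into a call, and how much it helps if the protocol is common knowledge.

We answer this for random executions without a clock. Write $\Exp_A$ for `everyone is an expert' and $E$ for `everyone knows'. We call $E^k\Exp_A$ knowledge of \emph{depth $k$}. Depth $0$ is the classical goal, and depth $1$ says that everyone is a super expert.

\paragraph*{Survey of related work}
For $n\geq4$ a central scheduler needs exactly $2n-4$ calls to reach depth $0$~\cite{BS,Tij}. With uniformly random calls the expected number is of order $n\log n$~\cite{Boyd}. See~\cite{DKS} for random executions of protocols with epistemic calling conditions, in the sense of~\cite{AGH15}. If the agents in a call pass on \emph{all their knowledge}, a central scheduler can reach depth $k$ in $(k+2)(n-2)$ calls~\cite{HM}, and this is optimal~\cite{Cooper}.

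Much less has been achieved with secrets alone. The asynchronous protocols $\ANY$ and $\PIG$ of~\cite{DGR} make everyone a super expert in all fair executions, but they also have infinite executions. The terminating protocol $\CMO$ is shown there to do so when it is commonly known and there is a clock, and to fail without the clock. If super experts stop answering the telephone, $\ANY$ has a favourable execution of $3n-4$ calls. Van Ditmarsch and Gattinger~\cite{DG} later proved, for asynchronous $\ANY$ and $n\geq4$, that depth $1$ requires $n-2+\binom n2$ calls and that depth $2$ is unattainable. Knowledge given a commonly known protocol was introduced into gossip in~\cite{DGKP}.

Our protocol elects a leader, and it borrows two ideas from distributed computing. Candidates who consult geometrically growing random sets of referees occur in the election algorithm of Kutten, Moses, Pandurangan and Peleg~\cite{KMPP}. That algorithm uses $O(n)$ messages with high probability, but its messages have $O(\log n)$ bits, and without identifiers it may fail. Making oneself visible \emph{before} tossing a coin, to defeat an adaptive adversary, is the `poison pill' of Alistarh, Gelashvili and Vladu~\cite{AGV}. Signalling by the number of messages is familiar from content-oblivious networks~\cite{CCGS,FGGN}. Our model differs from that one in that a call is a single joint action and reveals secrets.

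\paragraph*{Our contribution}
Throughout, any two agents can call each other and all know the set of agents. Calls carry only secrets, and the protocol is common knowledge. Unless we say otherwise there is no clock.
\begin{itemize}
\item For all $n$ and $k$ there is a symmetric protocol that reaches depth $k$ in \emph{every} execution. If callees are chosen at random, it makes at most $k(n-1)+O(n)$ calls in expectation, whatever the adversary who chooses the callers (Theorem~\ref{thm:main}).
\item Every protocol needs $(k+2)(n-2)$ calls to reach depth $k$ (Proposition~\ref{prop:lower}). So a distributed protocol with secrets alone comes within $O(n+k)$ expected calls of a central scheduler with unrestricted messages.
\item Consider successful symmetric protocols that, like ours, do not use the set of secrets that the other agent brings to a call. If $n$ is a power of two, each of them has an execution of at least $\frac14n\log_2\log_2n$ calls, even for depth $0$ (Theorem~\ref{thm:worst}).
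\end{itemize}
The first result is the main one. Already for $k=0$ it improves on the order $n\log n$ of random gossip. Chance only affects the number of calls: the agents end up with knowledge, and not merely with a likely belief. The constant in $O(n)$ is very large and we have not tried to reduce it. We do not determine the worst-case optimum.

\paragraph*{Examples}
Let four agents follow this rule: as long as nobody has called you, call all the others in turn, four times over. One execution is
\[ ab;cd;ac;ad;\quad ab;ac;ad;\quad ab;ac;ad;\quad ab;ac;ad. \]
Agent $c$ starts calling, but stops when $a$ calls her. After the second round of $a$ everyone is an expert. When $b$ gets a third call from $a$ he learns no secret. But he knows the rule, so he learns that the second round is over, and he is a super expert. The fourth call tells him that the third round is over, and thus that everyone is a super expert. The sequence reaches depth $2$.

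\paragraph*{Motivation for juries}
Once a single caller remains, each further depth costs $n-1$ calls. The difficulty is to get there. In a symmetric protocol all agents may start at once. When $m$ of them remain, a random call hits a rival with probability about $m/n$, which suggests a cost of $n\log n$.

It is cheaper to let rivals find each other through third parties, since two random sets of many more than $\sqrt n$ agents are likely to meet. A candidate will therefore mark a random \emph{jury}, and show her progress by the number of times she calls each juror.

This creates another problem. A logarithmic number of calls from the same agent no longer proves that the election is over. If the winner had to exceed that number with everybody, we would be back at $n\log n$. The winner instead uses the secrets themselves as a signal: he is not an expert in his first call with you, he is an expert in the second, and he calls a third time. For this to work he must remain ignorant of some secret until he has met nearly everybody. We prove that the adversary is very unlikely to prevent that.

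\paragraph*{Outline}
Section~\ref{sec:known} gives the definitions, the general lower bound and the simple protocol of the example. Section~\ref{sec:jury} presents the protocol $\JURY$ and proves the main theorem. Section~\ref{sec:worst} concerns the worst case, and Section~\ref{sec:conclusion} concludes. Appendix~A expresses our protocols by formulas.

\section{Known protocols for knowledge of any depth}\label{sec:known}

\subsection{Syntax and semantics}

Let $A$ be a set of $n\geq2$ agents. We identify an agent with her secret. In the call $ab$ the caller $a$ and the callee $b\neq a$ both obtain the union of their sets of secrets. A call sequence $\sigma$ is a finite list of calls, and $|\sigma|$ is its length. It is \emph{successful}, $\sigma\models\Exp_A$, if after it every agent has all secrets.

\begin{definition}[Views]
The \emph{view} of $a$ after $\sigma$ lists the calls of $\sigma$ that involve $a$, in order, each with the set of secrets that the other agent had just before it. The \emph{merged view} lists the same calls, each with the set that $a$ has just after it.
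\end{definition}
These two forms of observation are known as inspect-then-merge and merge-then-inspect~\cite{AGH18}. The first is used in~\cite{DGR} and the second in~\cite{AGH15}. The view determines the merged view.

\begin{definition}[Protocol]
A \emph{protocol} $\prot$ assigns to each agent and each view of that agent a set of agents whom she may call. It is \emph{symmetric} if this assignment commutes with all permutations of $A$, and \emph{merging} if it only depends on the merged view. A call sequence is \emph{permitted} if each call is allowed by the view of its caller at that moment. A permitted sequence is \emph{maximal} if no further call is allowed.
\end{definition}

\begin{definition}[Knowledge]
For permitted $\sigma$, let $\sigma\models K_a\varphi$ iff $\tau\models\varphi$ for all permitted $\tau$ after which $a$ has the same view as after $\sigma$. Let $E\varphi:=\bigwedge_{a\in A}K_a\varphi$. The protocol is \emph{$k$-successful} if its permitted sequences have bounded length and all maximal ones satisfy $E^k\Exp_A$.
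\end{definition}
Here $K_a$ is the asynchronous protocol-dependent knowledge $K_a^\prot$ of~\cite{DGR}. A $1$-successful protocol is super-successful in the sense of that paper, without any need for fairness.

\begin{definition}[Random execution]
A \emph{scheduler} repeatedly selects an agent who may make a call. Its choice can depend on all calls so far and on its own coins. The selected agent calls one of her permitted callees, chosen uniformly at random. This continues until the sequence is maximal.
\end{definition}
Choosing uniformly among all permitted calls is a special case. So is choosing uniformly among the agents who may call.

\subsection{Results for all protocols}

The following bound is that of Cooper et al.~\cite{Cooper} for calls that transmit all knowledge. We combine their induction with the causality argument of Chandy and Misra~\cite{CM}, to show that knowing the protocol does not get around it.

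\begin{proposition}\label{prop:lower}
For every protocol, a permitted sequence that satisfies $E^k\Exp_A$ has at least $(k+2)(n-2)$ calls.
\end{proposition}
\begin{proof}
For $k=0$ this is the classical bound~\cite{BS,Tij}. Let $k\geq1$ and $\sigma\models E^k\Exp_A$. Let $t\geq1$ be the length of the shortest prefix of $\sigma$ that satisfies $E^{k-1}\Exp_A$. By induction $t\geq(k+1)(n-2)$. The formula $E^{k-1}\Exp_A$ is a conjunction of formulas $\psi_b$, one for each agent $b$, where the truth of $\psi_b$ only depends on the view of $b$. Some $\psi_b$ is false before call $t$ and true after it, so $b$ takes part in call $t$.

Colour call $t$ red. Colour a later call red if one of its agents took part in an earlier red call. Let $\tau$ be $\sigma$ without the red calls. Every agent loses a final segment of her calls, so each remaining call is made with the same views as in $\sigma$. Hence $\tau$ is permitted, and $\tau\not\models\psi_b$. An agent who is in no red call has the same view after $\tau$ as after $\sigma$, contrary to $\sigma\models E^k\Exp_A$. So all agents are in red calls. Each red call after the first adds at most one agent, and therefore $|\sigma|\geq t+n-2$.
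\end{proof}

To prove that a depth is reached we use the next lemma. It follows from the definition of $E$ by induction on $r$.

\begin{lemma}\label{lem:ladder}
Let $\Phi_0,\dots,\Phi_k$ be properties of permitted sequences such that $\Phi_0$ implies $\Exp_A$ and, for $r<k$, $\Phi_{r+1}$ implies $E\Phi_r$. Then $\Phi_r$ implies $E^r\Exp_A$ for all $r\leq k$.
\end{lemma}

\subsection{Results for the protocol SWEEP}

An agent makes a \emph{sweep} by calling every other agent once, in any order. In the protocol $\SWEEP_k$, an agent who has never been called makes $k+2$ successive sweeps. An agent who has been called makes no further calls. This protocol is symmetric and merging.

\begin{proposition}\label{prop:sweep}
$\SWEEP_k$ is $k$-successful, and it permits at most $(k+n)(n-1)$ calls.
\end{proposition}
\begin{proof}
The last caller $x$ in a maximal sequence has never been called, so she has finished all her sweeps. No other agent has called $x$, so each of them has made at most $n-2$ calls. This gives the bound.

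Let $\Phi_r$ say that some agent has finished $r+2$ sweeps. Then $\Phi_0$ implies $\Exp_A$. If $x$ has finished $r+3$ sweeps, then every other agent has been called $r+3$ times by $x$. That only happens when $x$ has finished $r+2$ sweeps, and $x$ herself also knows that she has. So Lemma~\ref{lem:ladder} applies.
\end{proof}

\section{Gossip with juries}\label{sec:jury}

\begin{theorem}\label{thm:main}
There is a constant $C$ such that for all $n\geq2$ and $k\geq0$ there is a symmetric, merging, $k$-successful protocol with the following property. For every scheduler, the number of calls in a random execution is at most $k(n-1)+Cn$ in expectation, and also with probability at least $1-Cn^{-3}$.
\end{theorem}
For bounded $n$ this follows from Proposition~\ref{prop:sweep}. In this section we therefore assume that $n$ exceeds a sufficiently large absolute constant.

\subsection{The protocol JURY}

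Two agents have \emph{met} if there has been a call between them. The caller in their first call is a \emph{client} of the callee, and the callee is a \emph{referee} of the caller. We write $c(x,y)$ for the number of calls $xy$ so far. An agent \emph{recruits} by calling somebody she has not met. Whenever she is to recruit, all such calls are permitted.

Let $W$ be the least power of $16$ with $W\geq n^{2/3}$, and put
\[ L:=\lceil1100\ln n\rceil,\qquad w_j:=\min(16^{j+4},W)\quad(1\leq j\leq L). \]

\begin{definition}[Announcement]
Agent $x$ has \emph{announced} to agent $y$ if one of the following holds.
\begin{itemize}
\item \emph{Long announcement:} $c(x,y)\geq2L+3$.
\item \emph{Short announcement:} $x$ is a client of $y$, the first call $xy$ left them non-experts, the second call $xy$ left them experts, and $c(x,y)\geq3$.
\end{itemize}
\end{definition}

\begin{definition}[The protocol $\JURY_k$]
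Calls are permitted by the following rules.
\begin{description}
\item[Entry.] An agent who has not been involved in any call may recruit. If she then has exactly two secrets, she becomes a \emph{candidate} at level $1$, and her callee is her \emph{deputy}.

\item[Levels.] A candidate at level $j\leq L$ proceeds as follows.
\begin{enumerate}
\item[(a)] She forms a \emph{jury} of $w_j$ agents, one at a time. To add a juror she recruits an agent and calls him until she has called him $2j+1$ times. There is one exception. If the first of these calls leaves her a non-expert and the second leaves her an expert, she drops this agent and recruits another.
\item[(b)] She recruits $256$ more agents. Then she may call any one of these again. This call is her \emph{toss}. It is \emph{heads} if she calls the first of the $256$, and \emph{tails} otherwise. After heads she moves to level $j+1$.
\item[(c)] After tails she calls each juror once more. She moves to level $j+1$ when each juror has called her since her last call to him.
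\end{enumerate}

\item[Answers.] An agent $y$ who is not a finalist (see below) may call a client $x$ if, for some $1\leq j\leq L$, we have $c(x,y)=2j+2$, the last call between them was $xy$, and no client $x'$ of $y$ has $c(x',y)=2j+1$.

\item[Promotion.] A candidate who reaches level $L+1$, or who has to recruit but has met everybody, calls her deputy a second time. She does nothing more as a candidate, and the deputy becomes a \emph{finalist}.

\item[Final.] A finalist (F1) recruits until he has met everybody, then (F2) calls agents to whom he has not yet announced until he has announced to all others, and then (F3) makes $k$ sweeps.

\item[Retirement.] An agent to whom somebody has announced makes no further calls. This overrides the other rules.
\end{description}
\end{definition}

Think of $c(x,y)=2j+1$ as a \emph{mark} of level $j$ that $x$ has put on $y$. A candidate who tosses heads leaves her marks in place for ever. One who tosses tails removes hers, and waits until her jurors carry no marks of that level.

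A call leaves its agents with exactly two secrets when it is the first call of both. If it is the first call of just one of them, it leaves them with more. So a deputy can recognize his role, and a deputy is never a candidate. All rules refer only to the merged view and mention no names. Hence $\JURY_k$ is symmetric and merging. A candidate drops at most one agent in her life, because she only becomes an expert once.

\subsection{Results for all executions}

\begin{proposition}\label{prop:correct}
$\JURY_k$ is $k$-successful. A permitted sequence has at most $k(n-1)$ calls made in (F3), and $O(n^2\log n)$ other calls.
\end{proposition}
\begin{proof}
\emph{Only finalists announce, and only in (F2).} Before (F2), an agent calls a referee at most $2L+2$ times and a client at most $L$ times. So she makes no long announcement. A third call to a referee is only made in step (a), where the exception rules out a short announcement.

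\emph{Length.} Outside (F3), each call $xy$ occurs at most $2L+3$ times. When a finalist completes (F2), all other agents have retired. So at most one agent makes calls in (F3).

\emph{A maximal sequence has a finalist.} Suppose not. Then nobody has retired. The first call creates a candidate. By maximality, every candidate is waiting in step (c) and has made all her calls of that step. Let $x$ be a candidate at the highest level $j$. No candidate has tossed heads at level $j$ or above. Hence there is no client $x'$ of any $y$ with $c(x',y)=2j+1$. The jurors for whom $x$ is waiting may therefore answer her, which contradicts maximality.

\emph{In a maximal sequence some finalist completes (F3).} There is a finalist who has not retired. If there are no announcements this is clear. Otherwise, take the agent who makes the last one. Finalists never wait, so by maximality he has completed (F3).

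\emph{Knowledge.} Let $\Phi_r$ say that some finalist has completed (F2) and $r$ sweeps of (F3). A finalist is an expert after (F1), and in (F2) he calls everybody. So $\Phi_0$ implies $\Exp_A$. Suppose that $\Phi_{r+1}$ holds, with finalist $x$. Then $x$ knows $\Phi_r$. The view of any other agent $y$ shows an announcement by $x$, followed by $r+1$ more calls $xy$. In every permitted sequence with that view, $x$ is a finalist who has begun sweep $r+1$. So $y$ knows $\Phi_r$ as well, and Lemma~\ref{lem:ladder} applies.
\end{proof}

\subsection{Results for random executions}

Fix a scheduler. We call an event \emph{very likely} if it fails with probability $O(n^{-3})$. All implied constants are absolute.

A selected candidate may have a choice between answering a client and continuing with her levels. We draw this choice first and regard it as part of the scheduler's move. Then every recruitment goes to a uniformly random agent whom the caller has not met, and every toss is heads with probability $p:=1/256$.

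We call a toss at level $j$ \emph{free} if at most one juror of the tossing candidate belongs to the jury of a candidate who tossed heads at level $j$ earlier. It is known before a toss whether it will be free. We may therefore generate the execution from the following independent sources, which the scheduler does not see in advance.
\begin{itemize}
\item For each agent $z$, a uniformly random agent $f(z)\neq z$. If $z$ makes an entry call, she calls $f(z)$.
\item A sequence $u_1,u_2,\dots$ of independent uniformly random agents, shared by all candidates. To recruit in step (a) or (b), a candidate reads new entries until she finds an agent, other than herself, whom she has not met.
\item For each agent, a uniformly random label in $[0,1]$. The first finalist always recruits the agent with the least label among those he has not met.
\item For each level, two sequences of independent coins with probability $p$ of heads. One is used for the free tosses and one for the others.
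\end{itemize}

Let $\theta$ be the first time at which one of the following holds, and let $\theta=\infty$ if there is no such time.
\begin{enumerate}
\item[(i)] There are two finalists.
\item[(ii)] Some agent has more than $\sqrt n$ clients.
\item[(iii)] Two candidates have more than $\sqrt n$ referees in common.
\end{enumerate}
A candidate has at most $R:=1+L(W+257)=O(n^{2/3}\log n)$ referees. So before $\theta$ she has met $o(n)$ agents, and she only promotes her deputy on reaching level $L+1$. We analyse the execution up to time $\theta$, and then show that $\theta=\infty$ is very likely.

We first show that there is no room for many almost disjoint juries. Put
\[ h_j:=1+\lceil n/w_j^{3/2}\rceil . \]
Note that $h_j=2$ when $w_j=W$.

\begin{lemma}\label{lem:juries}
It is very likely that the following holds for all $j\leq L$. Among the juries of level $j$ completed by time $\theta$, there are no $h_j$ that contain pairwise disjoint sets of $w_j-1$ agents each.
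\end{lemma}
\begin{proof}
Write $w=w_j$ and $h=h_j$. A jury consists of $w$ of the first $w+1$ agents whom its candidate recruits in step (a). Fix $h$ agents, and for each of them fix $w-1$ of these $w+1$ positions. Call the recruitments in those positions \emph{selected}. We bound the probability that all selected recruitments take place by time $\theta$ and go to distinct agents.

Suppose that they have gone to distinct agents so far. Suppose also that $x$ is about to make one, and that the other $h-1$ candidates have made $s$ in total. We bound how many of these $s$ agents $x$ is unable to recruit.
\begin{itemize}
\item If $w<W$, any such agent is $x$ herself, her deputy, one of her recruits at lower levels, one of her at most two unselected recruits in this step, or one of her clients. There are at most $w/15+257L+4+\sqrt n$ of those.
\item If $w=W$, then $h=2$. Any such agent is $x$ herself, one of her clients, or a common referee of the two candidates. There are at most $2\sqrt n+1$ of those.
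\end{itemize}
We have $(h-1)w\geq w$ and $(h-1)w\geq n/\sqrt w\geq n^{2/3}/4$. So in both cases the number is at most $D:=(h-1)w/8$. The recruitment therefore avoids all $s$ agents with probability at most $e^{-(s-D)/n}$.

Consider the indicator that the selected recruits so far are distinct, multiplied by $\exp(\sum(s-D)/n)$, where the sum is over the selected recruitments so far. Stopped at $\theta$, this is a nonnegative supermartingale with initial value $1$. If all selected recruitments take place, the values of $s$ add up to $\binom h2(w-1)^2$, whatever the order. The exponent is then
\[ \frac{h(h-1)(w-1)}{n}\Bigl(\frac{w-1}{2}-\frac w8\Bigr)\ \geq\ \frac{h(h-1)w^2}{4n}\ \geq\ \frac{h\sqrt w}{4}. \]
So the probability in question is at most $e^{-h\sqrt w/4}$.

Since $n/h\leq w^{3/2}$ and $w\geq16^5$, the number of ways to fix the agents and the positions is at most
\[ \binom nh\binom{w+1}{2}^h\leq(ew^{7/2})^h\leq e^{h\sqrt w/8}. \]
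Finally $h\sqrt w\geq\max(n/w,\sqrt w)\geq n^{1/3}$. Summing over the levels, the failure probability is at most $Le^{-n^{1/3}/8}$.
\end{proof}

Let $m_j$ be the number of candidates who have reached level $j$ by time $\theta$.

\begin{lemma}\label{lem:few}
It is very likely that $m_j=O(n/w_j^{3/2}+\ln^2n)$ for all $j\leq L$, and that $m_{L+1}\leq1$.
\end{lemma}
\begin{proof}
Assume the conclusion of Lemma~\ref{lem:juries}. Let $T_j$ be the position of the $(h_j-1)$-th heads in the coin sequence for the free tosses of level $j$. Let $B_j(m)$ be the number of heads among the first $m$ coins of the other sequence of level $j$.

By time $\theta$ there are at most $T_j$ free tosses at level $j$. Otherwise some free toss would follow $h_j-1$ free heads. Each of these $h_j$ juries would have at most one member in the earlier ones, contrary to Lemma~\ref{lem:juries}.

A candidate whose toss is tails and not free does not leave level $j$ by time $\theta$. Indeed, two of her jurors carry marks of level $j$ that are never removed. Neither can answer her in step (c), so each can only call her if he is a finalist. But before $\theta$ there is at most one finalist.

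If there are $t$ free tosses at level $j$, it follows that $m_{j+1}\leq t+B_j(m_j-t)$. The right-hand side is nondecreasing in $t$, and $t\leq\min(m_j,T_j)$. Hence
\[ m_{j+1}\leq g_j(m_j),\qquad\text{where}\quad g_j(m):=\min(m,T_j)+B_j(\max(m-T_j,0)). \]
The random functions $g_j$ are nondecreasing, and $1\leq g_j(m)\leq m$ for $m\geq1$. They are independent of each other and do not depend on the scheduler. Put $G_1:=n$ and $G_{j+1}:=g_j(G_j)$. Then $m_j\leq G_j$ for all $j$.

By Chernoff bounds it is very likely that, for all $j\leq L$ and $m\leq n$,
\[ T_j\leq2(h_j+\ln^2n)/p\qquad\text{and}\qquad B_j(m)\leq2pm+\ln^2n. \]
Put $a_j:=n/w_j^{3/2}+\ln^2n$. Then $G_{j+1}\leq G_j/128+O(a_j)$. As $G_1=O(a_1)$ and $a_j\leq64a_{j+1}$, induction gives $G_j=O(a_j)$ with a constant independent of $j$.

For the second claim, consider a level with $w_j=W$, so that $h_j=2$. With probability $p$ we have $T_j=1$, and then $g_j(m)-1=B_j(m-1)$ has mean $p(m-1)$. In any case $g_j(m)\leq m$. Therefore
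\[ \EE[G_{j+1}-1]\leq(1-p+p^2)\,\EE[G_j-1]. \]
There are at least $1099\ln n$ such levels, and $1099\,p(1-p)>4$. So $\EE[G_{L+1}-1]\leq n\cdot n^{-4}$, and it is very likely that $G_{L+1}=1$.
\end{proof}

\begin{lemma}\label{lem:election}
There is an $N=O(n)$ such that the following is very likely: $\theta=\infty$, there is exactly one finalist, the candidates read at most $N$ entries of $u$, and $O(n)$ calls are made under the rule Levels.
\end{lemma}
\begin{proof}
A candidate makes $O(jw_j)$ calls at level $j$. By Lemma~\ref{lem:few} it is very likely that the number of these calls up to time $\theta$ is at most
\[ \sum_{j\leq L}O\bigl(jn/\sqrt{w_j}+jw_j\ln^2n\bigr)\leq C_1n \]
for an integer constant $C_1$. Here the terms $jn/\sqrt{w_j}$ with $w_j<W$ sum to $O(n)$, and all other terms together are $O(n^{2/3}\log^4n)$.

Before $\theta$, each entry of $u$ that is read is accepted with conditional probability at least $1/2$. Put $N:=4C_1n$. The probability that $N$ entries are read by time $\theta$ and at most $C_1n$ are accepted is $e^{-\Omega(n)}$.

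It remains to exclude the three possible causes of $\theta<\infty$. Cause (i) is excluded by $m_{L+1}\leq1$. As to (ii), up to time $\theta$ an agent $y$ has at most $|f^{-1}(y)|+|\{i\leq N\mid u_i=y\}|+1$ clients, where the last term is for the finalist. Both counts are binomial with bounded mean, so it is very likely that the sum is below $\sqrt n$ for all $y$.

As to (iii), two given candidates make at most $2R$ recruitments in steps (a) and (b). Before $\theta$, each of these hits a referee of the other candidate with conditional probability at most $2R/n$. So their number of common referees is dominated by a binomial variable of mean $4R^2/n=O(n^{1/3}\log^2n)$. It exceeds $\sqrt n$ with probability $e^{-\Omega(\sqrt n)}$, and we can sum over all pairs.

Thus $\theta=\infty$ is very likely. There is a finalist by the proof of Proposition~\ref{prop:correct}.
\end{proof}

We now show that the finalist can make almost all his announcements short. The scheduler has much influence on how secrets spread. We therefore look for a secret that stays hidden under \emph{every} schedule. Let $Z$ be the set of agents with label greater than $1-1/L$. The finalist recruits these agents last.

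\begin{lemma}\label{lem:hidden}
It is very likely that $|Z|\leq2n/L$, and that each recruitment by the finalist of an agent outside $Z$ leaves him a non-expert.
\end{lemma}
\begin{proof}
The bound on $|Z|$ is a Chernoff bound. Suppose that an agent $r$ has exactly two preimages under $f$, that each of these has exactly two preimages, and that those four agents have none. We call these six agents a \emph{bush}. The agent $r$ is its root, and is not counted as a member. Different bushes are disjoint.

We use the bounded differences inequality~\cite{McD} in the following form. Let a function of $O(n)$ independent variables change by $O(1)$ when one variable is changed. If its mean is $\Omega(n)$, then it is at least half its mean, except with probability $e^{-\Omega(n)}$.

The probability that a given agent is the root of a bush tends to $(e^{-1}/2)^3e^{-4}>0$. Changing one value of $f$ changes the number of bushes by $O(1)$. So it is very likely that there are $\Omega(n)$ bushes.

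Given $f$, each bush avoids $U:=\{u_1,\dots,u_N\}$ with probability $(1-6/n)^N=\Omega(1)$, and each $u_i$ lies in at most one bush. So it is very likely that $\Omega(n)$ bushes avoid $U$. Each of these lies inside $Z$ with probability $L^{-6}$, independently of the others. Hence it is very likely that two bushes lie inside $Z\setminus U$. Assume this and the conclusion of Lemma~\ref{lem:election}. One of the two bushes does not contain the finalist, and we consider that one.

Of two agents with the same image under $f$, at most one becomes a candidate, since the second of them to call finds a callee who has already been in a call. So the root has a preimage $y$ who never becomes a candidate, and $y$ has a preimage $z$ who never becomes a candidate. Let $z'$ be the other preimage of $y$.

Consider the period up to the finalist's last recruitment outside $Z$. In this period no member of the bush is recruited, except by entry calls within the bush. In particular $z$ and $z'$ have no clients, and $y$ has none but $z$ and $z'$. Neither calls $y$ twice, since $y$ is not the finalist. A client who has called only once is never answered. We conclude the following for this period.
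\begin{itemize}
\item Agent $z$ takes part in no call except her entry call $zy$.
\item After that call, $y$ takes part in no call except possibly the entry call $z'y$.
\item If the call $z'y$ comes after $zy$, then $z'$ is not a candidate, and she takes part in no other call.
\end{itemize}
So the secret of $z$ remains with $z$, $y$ and $z'$, and the finalist does not have it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:correct}, $\JURY_k$ is $k$-successful and has at most $k(n-1)$ calls in (F3). We count the other calls, assuming the conclusions of Lemmas~\ref{lem:election} and~\ref{lem:hidden}.

There are at most $n$ entry calls, one promotion, $O(n)$ calls in the levels and at most $n$ calls in (F1). Let $y$ be an agent whom the finalist recruits and who is not in $Z$. Their first call leaves them non-experts. The finalist's second call to $y$ is made in (F2), when he is an expert. So his third call completes a short announcement. The remaining agents are in $Z$ or are among his at most $\sqrt n$ clients. Hence (F2) takes at most
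\[ 2n+(2L+3)(2n/L+\sqrt n)=O(n) \]
calls. Finally, each answer directly follows, among the calls between its two agents, a call by the client. So answers at most double the total.

It is therefore very likely that there are $O(n)$ calls outside (F3). In the remaining event, of probability $O(n^{-3})$, there are $O(n^2\log n)$ by Proposition~\ref{prop:correct}. Both claims follow.
\end{proof}

\section{Worst-case executions}\label{sec:worst}

Theorem~\ref{thm:main} relies on the random choice of callees. With a global clock there is no need for that.

\begin{observation}\label{obs:clock}
Suppose that the agents also see how many calls have been made. Let anyone make the first call, and from then on let only the first caller make calls. She finishes a sweep, and then calls again everybody except her last callee. This protocol is symmetric. All its maximal sequences have $2n-3$ calls and are successful. Sequences of different lengths are distinguishable, so every depth is then reached.
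\end{observation}

Without a clock, no symmetric merging protocol is linear in the worst case. To prove this we keep the execution symmetric for as long as we can, in the tradition of Angluin~\cite{Angluin} and of Korach, Moran and Zaks~\cite{KMZ}. The $n\log n$ election bound of the latter does not apply here. It relies on processors wasting messages on their own group, whereas a gossiping agent can simply call somebody whose secret she lacks. We show instead that she has trouble finding her own counterpart in another group.

\begin{theorem}\label{thm:worst}
Let $n=2^d$ with $d\geq2$. Let $\prot$ be a symmetric merging protocol all of whose maximal sequences are successful. Then $\prot$ permits a sequence of at least $\frac14n\log_2\log_2n$ calls after which nobody is an expert.
\end{theorem}
\begin{proof}
Identify $A$ with $\mathbb F_2^d$, with basis $e_1,\dots,e_d$. Let $V_i$ be the span of $e_1,\dots,e_i$ and let $H_i$ be the span of $e_{i+1},\dots,e_d$. An \emph{$i$-block} is a coset of $V_i$. Any two blocks are nested or disjoint. The \emph{height} of a call $xy$ is the least $i$ with $x+y\in V_i$.

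We build a permitted sequence $\sigma$ in stages, together with numbers $1\leq r\leq t\leq d-1$. An \emph{orbit} is a coset of $H_r$, for the current value of $r$. We maintain the following.
\begin{enumerate}
\item[(1)] For $g\in H_r$, translation by $g$ maps the merged view of each $x$ to that of $x+g$.
\item[(2)] No call of $\sigma$ is between agents in the same orbit.
\item[(3)] At every point of $\sigma$ each agent's set of secrets is a block. At the end the largest of these sets are $t$-blocks.
\item[(4)] We have $|\sigma|\geq t\,2^{d-r}$, and at least $rn/2$ calls of $\sigma$ have height at most $r$.
\end{enumerate}
The empty sequence is not successful, so by symmetry any agent who has not been in a call may call anybody. We begin with a call from $x$ to $x+e_1$ for each $x\in H_1$, and with $r=t=1$.

The invariants have the following consequence.
\begin{quote}
$(*)$ Every $i$-block $B$ with $1\leq i\leq t$ contains two agents, in different orbits, who have all secrets in $B$.
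\end{quote}
Indeed, by (1) and (3) every $t$-block is the set of some agent. By (3), a block with more than one element first occurs as a set of secrets in a call between two agents whose sets are its halves. By downward induction $B$ has occurred. The two agents who first formed it lie in $B$, and by (2) they lie in different orbits.

Suppose that $t<d-1$. Nobody is an expert, so some call $xy$ is permitted. We will find a permitted call $xy'$ such that $y'$ is outside the orbit of $x$, and such that the union of their sets is a block. We use the following principle. Suppose that $x$ has met neither $y$ nor $y'$, and that each set in her merged view contains both or neither. Then exchanging $y$ and $y'$ fixes her merged view, so $xy'$ is permitted too.

\emph{Case 1: $x$ lacks the secret of $y$.} The set of $x$ is an $i$-block with $1\leq i\leq t$. Let $B$ be the other half of the $(i+1)$-block that contains it. By $(*)$ some $y'\in B$ outside the orbit of $x$ has all secrets in $B$. Agent $x$ also lacks the secret of $y'$, so $xy'$ is permitted. The set of $y'$ is either $B$ or a block that contains the set of $x$. In both cases the union is a block.

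\emph{Case 2: $x$ has the secret of $y$.} We will choose a $y'$ whose secret $x$ has. The two sets then intersect, so they are nested and their union is a block. If $y$ is outside the orbit of $x$, take $y'=y$.

Otherwise let $i$ be the height of $xy$, so that $r<i\leq t$, and let $B$ be the $(i-1)$-block of $y$. By (2), $x$ has not met $y$. Every set in her merged view is a block that contains $x$, and so it contains all of $B$ or none of it. If $B$ has an agent outside the orbit of $x$ whom $x$ has not met, take that agent as $y'$.

If it has none, then $x$ has met $|B|(1-2^{-r})\geq2^{i-2}$ agents of $B$, in calls of height $i$. By (1), each of the $2^{d-r}$ agents in her orbit has had that many calls of height $i$. By (2) no call is counted twice. So $\sigma$ has at least
\[ 2^{d-r}\,2^{i-2}=n\,2^{i-r-2}\geq(i-r)n/2 \]
calls of height $i$. We now raise $r$ to $i$. This preserves (1) and (2), since $H_i\subseteq H_r$, and it preserves (4) by the count just made. The orbit of $x$ no longer contains $y$, and we take $y'=y$.

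Having found $y'$, we extend $\sigma$ by the calls from $x+g$ to $y'+g$, for all $g\in H_r$. These $2^{d-r}$ calls involve disjoint pairs of agents. By (1) and symmetry they are all permitted. The number $t$ grows by at most one, and (1)--(4) still hold.

If we never reach $t=d-1$, we obtain arbitrarily long permitted sequences without experts. Otherwise we stop at $t=d-1$, where there is still no expert. By (4),
\[ |\sigma|\geq\max\bigl(rn/2,\ (d-1)n/2^r\bigr). \]
If $r\geq\frac12\log_2d$, the first term is at least $\frac14n\log_2d$. If not, the second is at least $n(d-1)/\sqrt d\geq\frac14n\log_2d$.
\end{proof}

\section{Conclusion and further research}\label{sec:conclusion}

Common knowledge of the protocol can replace the exchange of knowledge in calls. Every finite depth is attainable by a symmetric protocol without a clock, and with random callees it is attainable at nearly the cost that a central scheduler would pay. Table~\ref{tab:overview} compares the settings.

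\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
setting & depth & calls & source\\
\midrule
central, all knowledge exchanged & $k$ & exactly $(k+2)(n-2)$ & \cite{HM,Cooper}\\
asynchronous $\ANY$ & $1$ & at least $n-2+\binom n2$ & \cite{DG}\\
asynchronous $\ANY$ & $2$ & unattainable & \cite{DG}\\
\midrule
any known asynchronous protocol & $k$ & at least $(k+2)(n-2)$ & Prop.~\ref{prop:lower}\\
known $\JURY_k$, expected & $k$ & at most $k(n-1)+O(n)$ & Thm.~\ref{thm:main}\\
known $\SWEEP_k$, worst case & $k$ & at most $(k+n)(n-1)$ & Prop.~\ref{prop:sweep}\\
symmetric merging, worst case, $n=2^d$ & $0$ & $\Omega(n\log\log n)$ & Thm.~\ref{thm:worst}\\
known symmetric, with a clock & all & at most $2n-3$ & Obs.~\ref{obs:clock}\\
\bottomrule
\end{tabular}
\caption{The cost of knowledge for $n\geq4$ agents. Except in the first row, calls carry only secrets.}\label{tab:overview}
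\end{table}

The main open question is the worst case for symmetric protocols, where our bounds are far apart. Theorem~\ref{thm:worst} also leaves open whether agents who inspect the secrets of the other agent can achieve a linear worst case. Its proof does not cover them, since they can learn how another group is put together by calling its members. It would further be good to know the best constant in Theorem~\ref{thm:main}, and whether a linear expected number of calls is possible with the simple kinds of calling condition used by $\PIG$ and $\CMO$.

\begin{thebibliography}{99}\small

\bibitem{AGV} D.~Alistarh, R.~Gelashvili, and A.~Vladu. How to elect a leader faster than a tournament. In \emph{Proc.\ of PODC}, 2015. arXiv:1411.1001.

\bibitem{Angluin} D.~Angluin. Local and global properties in networks of processors. In \emph{Proc.\ of 12th STOC}, 1980.

\bibitem{AGH15} K.R.~Apt, D.~Grossi, and W.~van der Hoek. Epistemic protocols for distributed gossiping. In \emph{Proc.\ of 15th TARK}, 2015. arXiv:1606.07516.

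\bibitem{AGH18} K.R.~Apt, D.~Grossi, and W.~van der Hoek. When are two gossips the same? In \emph{Proc.\ of 22nd LPAR}, 2018. arXiv:1807.05283.

\bibitem{BS} B.~Baker and R.~Shostak. Gossips and telephones. \emph{Discrete Mathematics}, 2(3):191--193, 1972.

\bibitem{Boyd} D.~Boyd and J.~Steele. Random exchanges of information. \emph{Journal of Applied Probability}, 16:657--661, 1979.

\bibitem{CCGS} K.~Censor-Hillel, S.~Cohen, R.~Gelles, and G.~Sela. Distributed computations in fully-defective networks. \emph{Distributed Computing}, 36, 2023.

\bibitem{CM} K.M.~Chandy and J.~Misra. How processes learn. \emph{Distributed Computing}, 1:40--52, 1986.

\bibitem{Cooper} M.C.~Cooper, A.~Herzig, F.~Maffre, F.~Maris, and P.~R\'egnier. The epistemic gossip problem. \emph{Discrete Mathematics}, 342(3):654--663, 2019. See also arXiv:1606.03244, Theorem~4.

\bibitem{FGGN} F.~Frei, R.~Gelles, A.~Ghazy, and A.~Nolin. Content-oblivious leader election on rings. arXiv:2405.03646, 2024.

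\bibitem{HM} A.~Herzig and F.~Maffre. How to share knowledge by gossiping. \emph{AI Communications}, 30(1):1--17, 2017.

\bibitem{KMZ} E.~Korach, S.~Moran, and S.~Zaks. Optimal lower bounds for some distributed algorithms for a complete network of processors. \emph{Theoretical Computer Science}, 64, 1989.

\bibitem{KMPP} S.~Kutten, W.K.~Moses Jr., G.~Pandurangan, and D.~Peleg. Singularly optimal randomized leader election. In \emph{Proc.\ of DISC}, 2020. arXiv:2008.02782.

\bibitem{McD} C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press, 1989.

\bibitem{Smit} W.~Smit. Axiomatising protocol-dependent knowledge in gossip. Master's thesis, University of Amsterdam, 2024.

\bibitem{Tij} R.~Tijdeman. On a telephone problem. \emph{Nieuw Archief voor Wiskunde}, 3(19):188--192, 1971.

\bibitem{DG} H.~van Ditmarsch and M.~Gattinger. You can only be lucky once: optimal gossip for epistemic goals. \emph{Mathematical Structures in Computer Science}, 34:661--688, 2024.

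\bibitem{DGKP} H.~van Ditmarsch, M.~Gattinger, L.B.~Kuijer, and P.~Pardo. Strengthening gossip protocols using protocol-dependent knowledge. \emph{FLAP}, 6(1):157--203, 2019.

\bibitem{DGR} H.~van Ditmarsch, M.~Gattinger, and R.~Ramezanian. Everyone knows that everyone knows: gossip protocols for super experts. arXiv:2011.13203, 2020.

\bibitem{DKS} H.~van Ditmarsch, I.~Kokkinis, and A.~Stockmarr. Reachability and expectation in gossiping. In \emph{Proc.\ of 20th PRIMA}, pages 93--109, 2017.

\end{thebibliography}

\section*{Appendix A: Protocols as formulas}

In~\cite{DGR} a protocol is given by formulas $\prot_{ab}$. These are built from atoms such as $S_bc$ (`$b$ has the secret of $c$') and from operators $K_a^{\mathsf Q}$ for previously defined protocols $\mathsf Q$. We show that our protocols can be written in that way. The translation uses auxiliary protocols $\mathsf Q$ inside the operators, and these need be neither symmetric nor epistemic. We do not claim a translation in which they are. Violated protocols were used to count calls in~\cite{Smit}, and the idea here is the same.

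\begin{proposition}
Let $\prot$ be a protocol whose permitted sequences have bounded length. There are formulas $\prot_{ab}$, with arbitrary auxiliary protocols in their operators, that permit exactly the same sequences. The truth of $\prot_{ab}$ only depends on the view of $a$. If $\prot$ is symmetric, renaming the agents maps these formulas to each other.
\end{proposition}
\begin{proof}
Given a call $xy$ and a formula $\varphi$, let $\mathsf Q$ have condition $\neg\varphi$ for $xy$ and condition $\top$ for all other calls. In the semantics of~\cite{DGR}, $K_a^{\mathsf Q}\bot$ holds exactly after the sequences that are not $\mathsf Q$-permitted. These are the sequences with a prefix $\rho;xy$ such that $\rho\models\varphi$. Write $\mathit{Past}_{xy}\,\varphi$ for this formula.

Fix $a$. For each list $v$ of calls involving $a$, each paired with a set of secrets, we define a formula $\chi_v$. For the empty list it is $\top$. Let $v'$ extend $v$ by the call $xy$ and the set $X$, where $\{x,y\}=\{a,b\}$. Then
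\[ \chi_{v'}:=\mathit{Past}_{xy}\Bigl(\chi_v\wedge\bigwedge_{c\in X}S_bc\wedge\bigwedge_{c\notin X}\neg S_bc\Bigr). \]
By induction, $\chi_v$ says that $v$ is a subsequence of the view of $a$. So the view equals $v$ iff $\chi_v$ holds and $\chi_{v''}$ fails for each of the finitely many lists $v''$ that are one entry longer than $v$. Let $\prot_{ab}$ be the disjunction of these descriptions, over the finitely many views of $a$ that occur after permitted sequences and that allow the call $ab$. The construction commutes with renaming, up to the order of conjuncts and disjuncts.
\end{proof}

\end{document}
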